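# On independent sets in graphs with bounded least eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

The insert/delete chain for independent sets is rapidly mixing when $\lambda<1/(\Delta-1)$, where $\Delta$ is the maximum degree. Dyer and Greenhill widened this range to $\lambda<2/(\Delta-2)$ by adding a drag move. It is now known that, in the first bound, $\Delta$ may be replaced by $\theta$, where $-\theta$ is the least eigenvalue of the graph. We ask whether the same holds for the second bound, as regular bipartite graphs and line graphs both suggest. It does not, and in fact the first bound is asymptotically best possible. For $\theta\ge1000$ and $\lambda\ge(1+5\theta^{-1/3})/\theta$, we construct regular graphs of bounded degree, with least eigenvalue at least $-\theta$, on which every chain that changes few vertices per step needs exponential time to mix. For the same parameters it is NP-hard to approximate the partition function within an exponential factor. Hence, unless NP = RP, the computational threshold in terms of the least eigenvalue is $(1+o(1))/\theta$, a factor $e$ below the tree uniqueness threshold for degree $\theta$. A second construction shows that, for fixed $\varepsilon>0$ and large $\theta$, approximation at $\lambda=(1+\varepsilon)/\theta$ remains hard (unless NP = RP) on graphs of large girth and maximum degree $O(\theta)$.

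## 1 Introduction

Let $G$ be a graph with $n$ vertices, and let $\mathcal I(G)$ be the family of its independent sets, that is, the vertex sets which contain no edge. The hard-core model with fugacity $\lambda>0$ gives each $X\in\mathcal I(G)$ the weight $\lambda^{|X|}$. The sum $Z$ of these weights is the partition function, and $\pi(X)=\lambda^{|X|}/Z$ is a probability distribution. One would like to sample from $\pi$ and to approximate $Z$.

Dyer and Greenhill [6] compared several Markov chains for these tasks. The *insert/delete chain* adds or removes one vertex at a time, and path coupling shows that it mixes rapidly for $\lambda<1/(\Delta-1)$. Their new chain, which we call the *drag chain*, can also move a particle to an adjacent vertex. The same method then gives $\lambda<2/(\Delta-2)$ (see also [14]). The dependence on $\Delta$ has since been settled. Approximation is tractable below
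$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}\sim\frac e\Delta,$$
and intractable above it unless NP = RP [9, 17, 18, 19].

Let $-\theta(G)$ be the least eigenvalue of the adjacency matrix of $G$. Then $\theta(G)\le\Delta$, and $\theta(G)$ may be far smaller than $\Delta$. Chen, Chen, Chen, Yin and Zhang [4] proved that the insert/delete chain mixes rapidly for $\lambda<1/(\theta(G)-1)$, whatever the degrees. This is exactly the first bound above, with $\theta(G)$ in place of $\Delta$. It is natural to ask whether the second bound has the same extension:

> *Is the drag chain rapidly mixing whenever $\lambda(\theta(G)-2)<2$?*

There is evidence from two quite different families. For regular bipartite graphs we have $\theta(G)=\Delta$, so the statement follows from [6]. For line graphs we have $\theta(G)\le2$, so the statement predicts rapid mixing at every fixed $\lambda$. This is the theorem of Jerrum and Sinclair on matchings [11]. The hardness results above rule out only fugacities beyond about $e/\theta(G)$, and we know of no stronger obstruction.

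We show that the answer is no, and that for large $\theta$ no constant factor can be gained over [4]. Suppose that $\theta\ge1000$ and $\lambda\ge(1+5\theta^{-1/3})/\theta$. Then the drag chain, and every other local chain, mixes exponentially slowly on some regular graphs with $\theta(G)\le\theta$. Moreover, approximating $Z$ on such graphs is NP-hard. Without the regularity requirement, the proposed bound already fails at $\theta=48$.

The closest earlier results concern the Ising model. There Kunisky [12] gave evidence that the spectral condition of Eldan, Koehler and Zeitouni [7] is optimal, and Galanis, Kalavasis and Kandiros [8] proved a matching hardness theorem. The mean-field ferromagnet is critical exactly where that condition fails, so it can serve as a gadget. For independent sets, the usual bipartite gadgets miss the spectral condition by a factor $e$. Informally, this is because a vertex of a critical gadget is unblocked only about $1/e$ of the time.

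We avoid this loss by using vertices of two kinds. *Small* vertices are rarely blocked, while each *large* vertex blocks many small ones. Summing out the small vertices makes the large ones attract each other. This is the depletion force of Asakura and Oosawa [2]. The large vertices are also joined to each other in cliques. These cliques raise the least eigenvalue greatly, but do not quite cancel the attraction. The resulting gadget has two phases, and we use the phases to encode a cut, following Sly [17] and Sly and Sun [18].

After reviewing some tools, we recall the known algorithmic bound in Section 2. Section 3 shows how a function with two peaks can encode cuts. The main construction is given in Section 4, and slow mixing and hardness are deduced in Section 5. Graphs of large girth are treated in Section 6.

### 1.1 A review of mixing times and cuts

All graphs are simple, all logarithms are natural, and $\lambda$ and $\theta$ are fixed rather than part of the input. The *mixing time* $\tau$ of a chain is the least time at which, from every initial state, its distribution is within $1/4$ of $\pi$ in total variation. Following Dyer, Frieze and Jerrum [5], a chain on $\mathcal I(G)$ with stationary distribution $\pi$ is *$s$-cautious* if each transition changes at most $s$ vertices. The insert/delete, drag and Luby–Vigoda chains described in [6] are all $2$-cautious.

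Throughout, $\Gamma$ is a cubic graph with $\nu$ vertices. Sums over $u$ run over its vertices, and sums over $uv$ run over its edges. For $\sigma:V(\Gamma)\to\{-,+\}$, let $U(\sigma)$ be the number of edges $uv$ with $\sigma_u=\sigma_v$, and let $U^*=\min_\sigma U(\sigma)$. We use the hardness of the maximum cut problem in the following form [1, 3].

**Theorem 1.1** *There is a constant $\gamma>0$ such that it is NP-hard to estimate $U^*$ with additive error at most $\gamma\nu$.*

We also need expanders. There are arbitrarily large cubic bipartite graphs whose second eigenvalue is at most $2\sqrt2$ [15]. In such a graph, at least $(3-2\sqrt2)|R|(\nu-|R|)/\nu$ edges leave any vertex set $R$. In particular,
$$\text{at least }\nu/32\text{ edges leave }R\text{ whenever }\nu/4\le|R|\le3\nu/4.\tag{1}$$

## 2 Known results for graphs with bounded least eigenvalue

Let $\mathcal G_\theta$ be the class of graphs with $\theta(G)\le\theta$. Thus $G\in\mathcal G_\theta$ if and only if its adjacency matrix $A$ satisfies $x^TAx\ge-\theta\|x\|^2$ for all real $x$. This class is closed under taking induced subgraphs.

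A step of the insert/delete chain from $X$ chooses a uniformly random vertex $v$. If $v\in X$, it is deleted with probability $1/(1+\lambda)$. If $v\notin X$ and $v$ has no neighbour in $X$, it is inserted with probability $\lambda/(1+\lambda)$. The drag chain has one further move: if $v$ has exactly one neighbour in $X$, then $v$ replaces that neighbour with probability $\lambda/(4(1+\lambda))$.

The next result is from [4, Theorem 1.2 and equation (7)].

**Theorem 2.1** *Let $0<\delta<1$ and $\lambda(\theta-1)\le1-\delta$. For $G\in\mathcal G_\theta$, the insert/delete chain has spectral gap at least $\delta/((1+\lambda)n)$.*

Adding drag moves cannot decrease the spectral gap, and both chains have holding probabilities bounded away from zero. Hence both mix in polynomial time when $\lambda<1/(\theta-1)$. For rational $\lambda$ in this range, the standard reduction from counting to sampling gives a fully polynomial randomised approximation scheme (FPRAS) for $Z$ on $\mathcal G_\theta$.

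**Remark 2.1** Other spectral hypotheses have also been used. For example, Narang and Perkins [16] consider regular bipartite graphs with a small second singular value. We impose no expansion hypothesis, and our graphs have many large positive eigenvalues.

## 3 Encoding cuts by bistable functions

Let $I$ be either $[0,m]$ or $[0,\infty)$.

**Definition 3.1** A continuous function $\psi:I\to\mathbb R$ is *bistable* if it is continuously differentiable on the interior of $I$ and

(i) $\psi'$ tends to $+\infty$ at the left end of $I$ and to $-\infty$ at the right end;

(ii) there are interior points $p_1<p_2$ such that $\psi'$ is strictly decreasing before $p_1$, strictly increasing on $[p_1,p_2]$, and strictly decreasing after $p_2$.

Given $\omega>0$ and $h\in\mathbb R$, define, for $a\in I^{V(\Gamma)}$,
$$\Psi(a)=\sum_u\bigl(\psi(a_u)+ha_u\bigr)-\frac\omega2\sum_{uv}(a_u+a_v)^2.\tag{2}$$
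Both of our constructions have a free energy of this form.

**Lemma 3.1** *Let $\psi$ be bistable. There are interior points $a_-<a_+$ of $I$ with the following property. For every $\eta>0$ and every sufficiently small $\omega>0$, there are constants $h$ and $C$ such that, with $\kappa=\omega(a_+-a_-)^2/2$, the following hold for every cubic graph $\Gamma$.*

(i) *If $a_u=a_{\sigma_u}$ for all $u$, then $\Psi(a)=C\nu-\kappa U(\sigma)$.*

(ii) *For arbitrary $a$, let $\sigma_u=+$ if and only if $a_u\ge(a_-+a_+)/2$. Then $\Psi(a)\le C\nu-\kappa U(\sigma)+\kappa\eta\nu$.*

**Proof.** Let $M_1(h)$ and $M_2(h)$ be the maxima of $\psi(x)+hx$ over $x\le p_1$ and over $x\ge p_2$, respectively. They are finite and convex in $h$, hence continuous. We have $M_1<M_2$ at $h=-\psi'(p_1)$ and $M_1>M_2$ at $h=-\psi'(p_2)$. So they take a common value $M$ at some $h_0$.

By strict concavity each maximum is attained at a single point, and by Definition 3.1(i) that point is interior to $I$. Strict convexity excludes maximisers in $(p_1,p_2)$. Thus
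$$F(x)=M-\psi(x)-h_0x$$
is nonnegative, with exactly two zeros $a_-<a_+$.

Put $b=a_-+a_+$, $d=a_+-a_-$, $h=h_0+3\omega b$ and $C=M+3\omega b^2/4$. Since $\Gamma$ is cubic,
$$\Psi(a)=C\nu-\sum_uF(a_u)-\frac\omega2\sum_{uv}(a_u+a_v-b)^2.$$
This gives (i).

For (ii), write $\hat a_u=a_{\sigma_u}$, which is a zero of $F$ nearest to $a_u$. Since $|\hat a_u+\hat a_v-b|\le d$, convexity of the square gives
$$(a_u+a_v-b)^2\ge(\hat a_u+\hat a_v-b)^2-2d\bigl(|a_u-\hat a_u|+|a_v-\hat a_v|\bigr).$$
Therefore
$$\Psi(a)\le C\nu-\kappa U(\sigma)+\sum_u\bigl(3\omega d\,|a_u-\hat a_u|-F(a_u)\bigr).$$
A summand with $|a_u-\hat a_u|\le\eta d/6$ is at most $\kappa\eta$. Outside this range, $F(a_u)/|a_u-\hat a_u|$ is bounded below by a positive constant. This follows from compactness, together with $F'(x)\to\infty$ when $I$ is unbounded. Hence the remaining summands are negative once $\omega$ is small enough. □

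## 4 A new family of graphs

**Definition 4.1** The pair $(\theta,\lambda)$ is *admissible* if there are integers $t\ge1$ and $m,k\ge2$, and a real number $q\in(0,1)$, such that $\max\{tm,\,k+3\}\le\theta$ and
$$\bigl(\beta+(1-q)^{-m}\bigr)\left(1+\frac1{(k-1)q}\right)<m\beta,\qquad\text{where }\beta=(1+\lambda)^t-1.\tag{3}$$

Explicit admissible pairs are given in Section 5.1. The aim of this section is the following result.

**Theorem 4.1** *Let $(\theta,\lambda)$ be admissible and let $\eta>0$. There are constants $B$ and $K\ge1/\eta$, and a polynomial-time construction taking each cubic graph $\Gamma$ to a graph $G$, with the following properties.*

(i) *$G\in\mathcal G_\theta$, the degrees of $G$ are bounded by a constant, and $G$ has $O(\nu)$ vertices.*

(ii) *There are disjoint sets $V_u\subseteq V(G)$, for $u\in V(\Gamma)$, and each $X\in\mathcal I(G)$ is assigned phases $\sigma_u(X)\in\{-,+\}$, where $\sigma_u(X)$ depends only on $X\cap V_u$.*

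(iii) *For every $\sigma$, the total weight $Z_\sigma$ of the independent sets with phases $\sigma$ satisfies*
$$\bigl|\log Z_\sigma-B\nu+KU(\sigma)\bigr|\le K\eta\nu.$$

We need two lemmas. A hypergraph is *linear* if any two of its edges share at most one point. It is *$r$-partite* if its points are divided into $r$ parts and every edge has exactly one point in each part. A *matching* is a set of disjoint edges.

**Lemma 4.1** *Fix $r\ge3$ and positive integers $c_1,\dots,c_r$. Put $\rho=N^{3/2-r}$ and $w=\lceil N^{1-1/(12r)}\rceil$. For all large $N$ there is a linear $r$-partite hypergraph, with parts of sizes $c_1N,\dots,c_rN$, such that the following hold uniformly over all $j$ and all sets $S$ having exactly $j$ points in each part.*

(i) *At most $\rho^j(j!)^{r-1}e^{o(N)}$ matchings with $j$ edges lie inside $S$.*

(ii) *If $j\ge w$, at least $\rho^{j-w}(j!/w!)^{r-1}e^{-o(N)}$ matchings with $j-w$ edges lie inside $S$.*

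**Proof.** Include each possible edge independently with probability $\rho$. Let $S_1,\dots,S_r$ be subsets of the respective parts. The number of edges inside their union is binomial, with mean $\rho\prod_i|S_i|=O(N^{3/2})$. By Bernstein's inequality, it differs from its mean by more than $N^{4/3}/2$ with probability $\exp(-\Omega(N^{7/6}))$. There are only $2^{O(N)}$ choices of the subsets.

The expected number of pairs of edges sharing at least two points is $O(\rho^2N^{2r-2})=O(N)$. Choose an outcome with no large deviation and with $O(N)$ such pairs, and delete one edge from each pair. We obtain a linear hypergraph in which every set having $i$ points in each part contains $\rho(i^r\pm N^{r-1/6})$ edges. This number is at most $\rho(i+w)^r$. For $i\ge w$ it is at least $\rho i^r(1-N^{-1/12})$.

Now choose the edges of a matching inside $S$ one at a time. The number of matchings with $j$ edges is at most
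$$\frac1{j!}\prod_{i=1}^j\rho(i+w)^r=\rho^j(j!)^{r-1}\binom{j+w}w^r.$$
The number with $j-w$ edges is at least
$$\frac1{(j-w)!}\prod_{i=w+1}^j\rho i^r(1-N^{-1/12})\ge\rho^{j-w}\left(\frac{j!}{w!}\right)^{r-1}(1-N^{-1/12})^j.$$
Since $j=O(N)$ and $w=o(N)$, both claims follow. □

Fix $t,m,k,\beta$ as in Definition 4.1, and write
$$\Phi(y)=\beta+(1+y)^m=\sum_{i=0}^m\phi_iy^i.$$
For $a\in[0,m]$, let $\varphi(a)$ be the maximum of $\sum_ip_i\log(\phi_i/p_i)$ over probability vectors $(p_0,\dots,p_m)$ with mean $a$. This function is continuous. For $0<a<m$, the maximum is attained at $p_i=\phi_iy^i/\Phi(y)$, where
$$a=\frac{y\Phi'(y)}{\Phi(y)},\qquad\varphi'(a)=-\log y.\tag{4}$$
Here $a$ increases from $0$ to $m$ as $y$ runs through $(0,\infty)$.

Uniformly for $0\le j\le mN$, the coefficient of $y^j$ in $\Phi(y)^N$ satisfies
$$[y^j]\,\Phi(y)^N=\exp\bigl(N\varphi(j/N)+o(N)\bigr).\tag{5}$$
To see this, apply Stirling's formula to the polynomially many terms of the multinomial expansion. For the lower bound, change the optimal values $Np_i$ by $O(1)$ to obtain nonnegative integers $n_i$ with $\sum n_i=N$ and $\sum in_i=j$. This costs a factor $e^{o(N)}$, since every $\phi_i$ is positive.

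**Lemma 4.2** *The function $\psi(a)=k\varphi(a)+(k-1)(a\log a-a)$ is bistable on $[0,m]$.*

**Proof.** By (4), $\psi'(a)=-k\log y+(k-1)\log a$. This tends to $+\infty$ as $y\to0$, since then $a\sim my/(1+\beta)$. It tends to $-\infty$ as $y\to\infty$.

Put $q=y/(1+y)$, so that $\Phi=\beta+(1-q)^{-m}$. Differentiating $a=my(1+y)^{m-1}/\Phi$ gives
$$\frac{d\log a}{d\log y}=1+q\left(\frac{m\beta}\Phi-1\right),\qquad\frac{d\psi'}{d\log y}=(k-1)q\left(\frac{m\beta}\Phi-1\right)-1.$$
Thus $\psi''$ has the same sign as $m\beta-f(q)$, where $f(q)$ is the left side of (3).

The first factor of $f$ is a sum of log-convex functions, and the second is strictly log-convex. So $f$ is strictly log-convex on $(0,1)$, and it tends to infinity at both ends. By (3), it is less than $m\beta$ on a nonempty open interval, and greater than $m\beta$ outside the closure of that interval. □

**Proof of Theorem 4.1.** Apply Lemma 3.1 to this $\psi$, with $\eta/3$ in place of $\eta$ and with $\omega=1/\ell$. Here $\ell\ge4m$ is an integer large enough for the lemma to apply and for
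$$4m^3/\ell^2\le\kappa\eta/3\tag{6}$$
to hold. This is possible because $\kappa$ is proportional to $1/\ell$.

Let $N$ be a large integer, which will be fixed last and will not depend on $\Gamma$. Choose a positive integer $L=L(N)$ such that
$$z=\frac\lambda{(1+\lambda L)^3}\quad\text{satisfies}\quad z\sqrt N\to\frac{e^h}{\ell^3}\quad\text{as }N\to\infty.\tag{7}$$

*The graph.* Let $r=k+3$. Take a hypergraph from Lemma 4.1 with $k$ *inner* parts of size $mN$ and three *outer* parts of size $\ell N$. Divide each inner part into $N$ *groups* of $m$ points.

Make a copy $H_u$ of this hypergraph for every $u\in V(\Gamma)$, and assign its outer parts to the three edges at $u$. For each edge $uv$, identify the two outer parts assigned to it. The union $H$ is still linear, because an edge of $H_u$ and an edge of $H_v$ can meet only in their common outer part.

The graph $G$ has three kinds of vertices.

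- There is a *large* vertex for each edge of $H$. Two large vertices are adjacent if they share a point. Let $V_u$ be the set of large vertices coming from $H_u$.
- Each group has $t$ *small* vertices. Their neighbours are exactly the large vertices containing a point of that group.
- Each outer point has $L$ *damping* vertices. They are adjacent to each other and to the large vertices containing that point.

Let $\sigma_u(X)=+$ if and only if $|X\cap V_u|\ge N(a_-+a_+)/2$. For fixed $N$, the degrees of $G$ are bounded and $G$ has $O(\nu)$ vertices.

*The least eigenvalue.* We use a sum-of-squares representation of the kind familiar from line graphs and from Hoffman's work [10]. Let $x\in\mathbb R^{V(G)}$. For a point $p$, let $T_p$ be the sum of $x$ over the large and damping vertices at $p$. For a group $g$, let $s_g$ be the sum of $x$ over its small vertices. Write $g(p)$ for the group containing an inner point $p$.

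The hypergraph $H$ is linear, and each of its edges meets a group at most once. Hence
$$x^TAx=\sum_{p\text{ inner}}(T_p+s_{g(p)})^2+\sum_{p\text{ outer}}T_p^2-m\sum_gs_g^2-(k+3)\sum_{v\text{ large}}x_v^2-\sum_{v\text{ damping}}x_v^2.$$
By the Cauchy–Schwarz inequality, $s_g^2$ is at most $t$ times the sum of $x_v^2$ over the small vertices of $g$. So $\theta(G)\le\max\{tm,k+3\}\le\theta$.

*The weights.* The large vertices of an independent set form a matching $M$ of $H$. We may then add any set of small vertices from the groups untouched by $M$, and at most one damping vertex at each uncovered outer point. After removing a common factor $(1+\lambda L)^{3\ell N\nu/2}$, the total weight belonging to $M$ is therefore
$$z^{|M|}(1+\beta)^{\#\{\text{groups untouched by }M\}}.$$
Let $Y(j)$ be the sum of these weights over the matchings with *profile* $j=(j_u)$, meaning that $M$ has $j_u$ edges in $H_u$.

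A *footprint* with profile $j$ chooses, for every $u$, a set of $j_u$ points in each part of $H_u$. The two sets chosen in a shared outer part must be disjoint. Give a footprint the weight $\prod_u(z\rho)^{j_u}(j_u!)^{r-1}$, multiplied by $1+\beta$ for each group that it leaves untouched. The total weight of these footprints is
$$W(j)=\prod_u(z\rho)^{j_u}(j_u!)^{r-1}\bigl([y^{j_u}]\Phi(y)^N\bigr)^k\ \prod_{uv}\frac{(\ell N)!}{j_u!\,j_v!\,(\ell N-j_u-j_v)!}.$$
We claim that, uniformly in $j$ and $\Gamma$,
$$Y(j)\le W(j)\,e^{o(N)\nu},\qquad Y(j-w)\ge W(j)\,e^{-o(N)\nu}.\tag{8}$$
In the second inequality we assume $j_u\ge w$ for all $u$, and subtract $w$ from every coordinate.

The first inequality follows from Lemma 4.1(i). For the second, apply Lemma 4.1(ii) to each $H_u$ inside each footprint. A matching so obtained leaves at least as many groups untouched as the footprint does. It arises from at most $\binom{\ell N}{w}^{r\nu}=e^{o(N)\nu}$ footprints. Finally, the factor lost at each $u$ is
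$$(z\rho)^w(w!)^{r-1}\le(z\sqrt N)^w=e^{o(N)}.$$
This proves (8).

Put $a_u=j_u/N$. The three outer parts at $u$ reduce the power of $j_u!$ in $W(j)$ from $r-1$ to $k-1$. Using (5), (7) and Stirling's formula, the terms in $\log N$ cancel and we obtain
$$\frac{\log W(j)}N=\sum_u\bigl(\psi(a_u)+ha_u\bigr)+\sum_{uv}\int_0^{a_u+a_v}\log\Bigl(1-\frac s\ell\Bigr)\,ds+o(1)\nu.$$
Since $a_u+a_v\le2m\le\ell/2$, each integral is within $8m^3/(3\ell^2)$ of $-(a_u+a_v)^2/(2\ell)$. By (2) and (6),
$$|\log W(j)-N\Psi(a)|\le N\kappa\eta\nu/3+o(N)\nu.\tag{9}$$

Set $K=N\kappa$ and $B=NC+\frac32\ell N\log(1+\lambda L)$. There are at most $(mN+1)^\nu$ profiles. Hence (8), (9) and Lemma 3.1(ii) give
$$\log Z_\sigma\le B\nu-KU(\sigma)+2K\eta\nu/3+o(N)\nu.$$
For the lower bound, take $j_u=\lfloor Na_{\sigma_u}\rfloor$. When $N$ is large we have $j_u\ge w$, and the profile $j-w$ has phases $\sigma$. Hence (8), (9), Lemma 3.1(i) and the continuity of $\psi$ give
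$$\log Z_\sigma\ge B\nu-KU(\sigma)-K\eta\nu/3-o(N)\nu.$$
Fix $N$ so large that the $o(N)$ terms are at most $K\eta/3$ and $K\ge1/\eta$. □

### 4.1 Making the graphs regular

The graphs above are far from regular. Padding them requires care, because new neighbours must neither block the small vertices nor lower the least eigenvalue much.

**Lemma 4.3** *Given $\lambda>0$, $\delta>0$ and $\Delta$, there is an integer $D$ with the following property. Every graph $G$ with $n$ vertices and maximum degree at most $\Delta$ can be extended, in polynomial time, to a $D$-regular graph $G'$ with $O(n)$ vertices, such that*

(i) *$\theta(G')\le\max\{\theta(G)+3,\,6\}$;*

(ii) *for $X\in\mathcal I(G)$, the independent sets of $G'$ which meet $V(G)$ in $X$ have total weight $Q\prod_{v\in X}\lambda_v$. Here $e^{-\delta}\lambda\le\lambda_v\le\lambda$, and $Q=\prod_{v\in V(G)}Q_{\deg(v)}$ for constants $Q_0,\dots,Q_\Delta$.*

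**Proof.** Let $D$ be large and odd. To *attach a $j$-clique* at $v$ is to add $j$ new vertices, adjacent to each other and to $v$.

For even $a$ with $2\le a\le D/4$, to *attach an $a$-grid* at $v$ is to do the following. Add an array of vertices with $a$ rows and $b=D+2-a$ columns, and join any two which share a row or a column. Then delete a perfect matching from the first column, and join every vertex of that column to $v$. Every vertex of the grid now has degree $D$.

We extend $G$ in three stages.

1. At each $v\in V(G)$, attach two or three cliques whose sizes are odd, are at most $D/2+1$, and sum to $D-\deg(v)$.
2. Each vertex added in stage 1 has odd degree $j\le D/2+1$. Attach two cliques at it whose sizes are odd, are at least $D/5$, and sum to $D-j$.
3. Each vertex added in stage 2 has odd degree $i<D$. Attach at most five grids at it, whose numbers of rows sum to $D-i$.

All choices are made by a fixed rule depending only on the degrees. The resulting graph $G'$ is $D$-regular.

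The new edges form an edge-disjoint union of cliques with a matching deleted. Each clique contributes at least $-\sum x_v^2$ to $x^TAx$, where the sum is over its vertices. The same is true of the deletion of the matching. A vertex of $G$ or of stage 1 lies in at most three new cliques, and a vertex of stage 2 lies in at most six. A grid vertex lies in two cliques and at most one deleted edge. This proves (i).

Summing out a structure attached at $v$ has two effects. It contributes the partition function of the structure, without $v$, as a constant factor. It also multiplies the fugacity of $v$ by the probability, in that structure alone, that no neighbour of $v$ is occupied.

In a grid, condition on all rows but one. At least $b-a$ vertices of the remaining row, outside the first column, are available. So its first vertex is occupied with probability at most $1/(b-a+1)$. Hence the first column is empty with probability at least $1-a/(b-a+1)\ge1/2$.

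Vertices of stage 2 therefore have effective fugacity at least $\lambda/32$. Those of stage 1 have effective fugacity at most
$$\lambda'=\lambda(1+\lambda D/160)^{-2}.$$
Finally, $\lambda_v\ge\lambda(1+D\lambda')^{-3}$ for $v\in V(G)$. Since $D\lambda'\to0$ as $D\to\infty$, (ii) follows. □

## 5 Slow mixing and hardness of approximation

**Theorem 5.1** *Let $(\theta,\lambda)$ be admissible. There are constants $\Delta$ and $c>0$ such that the following hold for the class of graphs in $\mathcal G_\theta$ with maximum degree at most $\Delta$.*

(i) *The class contains arbitrarily large graphs on which every $cn$-cautious chain has mixing time at least $e^{cn}$.*

(ii) *It is NP-hard to approximate $Z$ within a factor $e^{cn}$ on the class.*

*For some constant $D$, the same two statements hold for the $D$-regular graphs in $\mathcal G_{\theta+3}$.*

**Proof.** Let $\eta=\min\{\gamma/4,\,1/200\}$, and apply Theorem 4.1 with $\eta/2$. In the regular case, also apply Lemma 4.3, with a constant $\delta$ so small that $\delta|V(G)|\le K\eta\nu/2$. In the other case put $Q=1$. Either way, we obtain a graph in the required class with $n=O(\nu)$ vertices, such that
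$$\bigl|\log Z_\sigma-\log Q-B\nu+KU(\sigma)\bigr|\le K\eta\nu\quad\text{for all }\sigma.\tag{10}$$

For (i), let $\Gamma$ be bipartite and satisfy (1), and let $\sigma^*$ be a proper two-colouring of $\Gamma$. Put $R(X)=\{u:\sigma_u(X)=\sigma^*_u\}$. Then $U(\sigma(X))$ is the number of edges leaving $R(X)$.

Let $\Omega_+$ consist of the independent sets with $|R(X)|>3\nu/4$, let $\Omega_-$ consist of those with $|R(X)|<\nu/4$, and let $\Omega_0$ consist of the rest. Since $U(\pm\sigma^*)=0$ and $K\ge200$, it follows from (1) and (10) that
$$\frac{\pi(\Omega_0)}{\pi(\Omega_\pm)}\le2^\nu\exp\bigl(-K\nu(1/32-2\eta)\bigr)\le e^{-\nu}.$$

We finish with the standard bottleneck argument, as in [5]. Choose $c$ so that $cn\le\nu/2$. Changing one vertex changes at most one phase, so a $cn$-cautious chain cannot move directly between $\Omega_+$ and $\Omega_-$.

Let $\Omega'$ be the less probable of these two sets, and start the chain from $\pi$ conditioned on $\Omega'$. At every time its distribution is pointwise at most $\pi/\pi(\Omega')$. Hence it visits $\Omega_0$ within $T$ steps with probability at most $Te^{-\nu}$. Its distance from $\pi$ at time $T$ is therefore at least $1/2-Te^{-\nu}$. By convexity, the same holds from some initial state. Thus $\tau\ge e^\nu/4\ge e^{cn}$ for large $\nu$.

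For (ii), sum over the $2^\nu$ choices of $\sigma$ in (10). Since $K\eta\ge1$,
$$\bigl|\log Z-\log Q-B\nu+KU^*\bigr|\le2K\eta\nu.$$
The number $\log Q+B\nu$ is a sum of $O(\nu)$ terms from a fixed finite set of constants. Fixed rational approximations to these constants and to $K$ suffice to make the rounding error at most $K\eta\nu$. Also $cn\le K\eta\nu$. So an approximation to $Z$ within a factor $e^{cn}$ determines $U^*$ within $4\eta\nu\le\gamma\nu$. Now apply Theorem 1.1. □

### 5.1 Comparing the thresholds

We can now prove the main result.

**Theorem 5.2** *Let $\theta\ge1000$ and $\lambda\ge(1+5\theta^{-1/3})/\theta$. There are constants $D$ and $c>0$ such that statements* (i) *and* (ii) *of Theorem 5.1 hold for the $D$-regular graphs in $\mathcal G_\theta$.*

**Proof.** It suffices to show that $(\theta-3,\lambda)$ is admissible. Put $\varepsilon=\theta^{-1/3}\le1/10$, and take
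$$m=\lceil1/\varepsilon\rceil,\qquad t=\lfloor(\theta-3)/m\rfloor,\qquad k=\lfloor\theta\rfloor-6,\qquad q=\varepsilon^2.$$
Then $\max\{tm,k+3\}\le\theta-3$. With $s=1+1/((k-1)q)$, condition (3) is equivalent to
$$\beta m\,(1-s/m)(1-q)^m>s.$$
Since $k-1\ge\theta-8$, we have $s\le1+1.01\varepsilon$, and so $s/m\le1.11\varepsilon$. Also
$$tm\ge\theta-4-1/\varepsilon\ge\theta(1-0.14\varepsilon),\qquad(1-q)^m\ge1-mq\ge1-1.1\varepsilon.$$
Using $\beta\ge\lambda t$, we obtain
$$\beta m\,(1-s/m)(1-q)^m\ge(1+5\varepsilon)(1-2.35\varepsilon)\ge1+1.4\varepsilon>s.\qquad\square$$

Let $\lambda^*(\theta)$ be the supremum of the rational fugacities for which $Z$ has an FPRAS on $\mathcal G_\theta$. Theorems 2.1 and 5.2 determine it to first order.

**Corollary 5.1** *Suppose that* NP $\ne$ RP. *For $\theta\ge1000$,*
$$\frac1{\theta-1}\le\lambda^*(\theta)\le\frac{1+5\theta^{-1/3}}\theta.$$
*The same bounds hold if only regular graphs are considered.*

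**Remark 5.1** Definition 4.1 is useful for much smaller $\theta$, if regularity is not required. The table shows two admissible pairs.

| $\theta$ | $\lambda$ | $t$ | $m$ | $k$ | $q$ | left side of (3) | right side of (3) |
|---|---|---|---|---|---|---|---|
| 18 | 0.172 | 6 | 3 | 15 | 0.15 | $<4.76$ | $>4.77$ |
| 48 | 0.043 | 16 | 3 | 45 | 0.1 | $<2.87$ | $>2.88$ |

In the first row $\lambda<\lambda_c(18)=0.175\ldots$, so the maximum degree cannot be replaced by $\theta(G)$ in Weitz's theorem [19] unless P = NP. In the second row $\lambda<2/(\theta-2)=0.0434\ldots$, so it cannot be replaced by $\theta(G)$ in [6, Theorem 3.1]. The latter conclusion is unconditional.

## 6 Graphs of large girth

The graphs of Section 4 contain large cliques, and their degrees are very large compared with $\theta$. We now show that neither feature is needed for the first-order result. The reduction here is randomised, and its graphs are not required to be regular. We use the following case of a theorem of Le, Levina and Vershynin [13].

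**Theorem 6.1** *Let $A$ be the adjacency matrix of a random graph on $n$ vertices with independent edges, and let $p$ be the largest edge probability. With probability at least $1-1/n$, the following holds. Choose any set of at most $10/p$ vertices and remove all edges incident with them. If the resulting graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\mathbf EA\|=O(\sqrt{np}+\sqrt{d'})$, with an absolute implied constant.*

**Theorem 6.2** *For every $\varepsilon>0$ there are $R,\lambda_0>0$ with the following property. Let $0<\lambda<\lambda_0$ and $g\ge3$, and consider the graphs with girth at least $g$, maximum degree at most $R/\lambda$, and $\theta(G)\le(1+\varepsilon)/\lambda$. For some $c>0$, no randomised polynomial-time algorithm approximates $Z$ within a factor $e^{cn}$ on these graphs, with probability at least $3/4$, unless* NP = RP.

**Proof.** Let $J$ be large, put $J'=J^2/(1+\varepsilon/2)$, and define
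$$\psi(a)=e^{-Ja}+a-a\log a-J'a^2/2\qquad(a\ge0).$$
Then $\psi''(a)$ has the same sign as $J^2-e^{Ja}(J'+1/a)$. The function $e^{Ja}(J'+1/a)$ is strictly log-convex and tends to infinity at both ends of $(0,\infty)$. For large $J$, it is less than $J^2$ at $a=J^{-3/2}$. Since $\psi'(a)=-Je^{-Ja}-\log a-J'a$ has the required limits, $\psi$ is bistable.

Fix $\omega,h,C,\kappa$ from Lemma 3.1, with $\eta=\gamma/4$. Below, implied constants depend only on $\varepsilon$ unless a subscript says otherwise. The notation $o(\cdot)$ and the phrase "with high probability" refer to $\nu\to\infty$, with $\lambda$ and $g$ fixed.

*The graph.* Given $\Gamma$, put $N=\nu^2$. For each $u$, take a set $S_u$ of $\lfloor N/\lambda\rfloor$ vertices and a set $V_u$ of $\lfloor e^hN/\lambda\rfloor$ vertices. Form $G_0$ by adding edges independently, with probability

- $J/N$ between $S_u$ and $V_u$;
- $(J'+3\omega)/N$ inside $V_u$;
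- $\omega/N$ between $V_u$ and $V_v$, when $uv$ is an edge of $\Gamma$.

*The partition function.* Let $Z_0$ be the partition function of $G_0$. A set with $a_uN$ vertices in $V_u$ and $b_uN$ vertices in $S_u$, for each $u$, is independent with probability
$$\exp\Bigl(-N\sum_u\bigl(Ja_ub_u+J'a_u^2/2\bigr)-\frac{N\omega}2\sum_{uv}(a_u+a_v)^2+o(N\nu)\Bigr).$$
The sum of $\lambda^{|X|}$ over all sets $X$ with this profile is at most
$$\exp\Bigl(N\sum_u\bigl(a_u-a_u\log a_u+ha_u+b_u-b_u\log b_u\bigr)\Bigr).\tag{11}$$
The maximum of $b-b\log b-Jab$ over $b$ is $e^{-Ja}$, attained at $b=e^{-Ja}$. There are $e^{o(N\nu)}$ profiles. By Lemma 3.1(ii) and Markov's inequality, with high probability
$$\log Z_0\le N(C\nu-\kappa U^*+\kappa\eta\nu)+o(N\nu).\tag{12}$$

For a lower bound, choose $\sigma$ with $U(\sigma)=U^*$. Take the profile $a_u=a_{\sigma_u}$, $b_u=e^{-Ja_u}$, rounded down to multiples of $1/N$. Let $Y$ be the total weight of the independent sets with this profile. Such a set occupies a fraction $O(\lambda)$ of each $S_u$ and $V_u$. So (11) is tight up to a factor $\exp(O(\lambda)N\nu)$, and
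$$\log\mathbf EY\ge N(C\nu-\kappa U^*)-O(\lambda)N\nu.$$

Let $X$ and $X'$ be sets with this profile, chosen uniformly and independently. Then $\mathbf E[Y^2]/(\mathbf EY)^2$ is the mean, over $X$ and $X'$, of the reciprocal of the probability that $X\cap X'$ is independent in $G_0$. Each vertex has $O(1)$ expected neighbours in $X$, so this reciprocal is at most $(1+\xi)^{|X\cap X'|}$ for a constant $\xi$. A fixed set $T$ lies in $X'$ with probability at most $(O(\lambda))^{|T|}$. Expanding over the subsets $T$ of $X$ gives
$$\frac{\mathbf E[Y^2]}{(\mathbf EY)^2}\le(1+O(\lambda))^{|X|}=\exp\bigl(O(\lambda)N\nu\bigr).$$
By the Paley–Zygmund inequality, $Z_0\ge\mathbf EY/2$ with probability at least $\exp(-O(\lambda)N\nu)$.

Deleting a vertex, or changing the edges at one vertex, changes the logarithm of the partition function by at most $\log(1+\lambda)\le\lambda$. There are $O(N\nu/\lambda)$ vertices. By the bounded differences inequality for vertex exposure,
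$$\operatorname{Prob}\bigl[\,|\log Z_0-\mathbf E\log Z_0|\ge\sqrt\lambda\,N\nu\,\bigr]\le2e^{-\Omega(N\nu)}.$$
For small $\lambda$, this is less than the preceding probability. Therefore $\mathbf E\log Z_0\ge\log(\mathbf EY/2)-\sqrt\lambda\,N\nu$, and with high probability
$$\log Z_0\ge N(C\nu-\kappa U^*)-O(\sqrt\lambda)N\nu.\tag{13}$$

*Degrees and girth.* Choose $R$ so that all expected degrees are at most $R/(2\lambda)$. Call a vertex *heavy* if its degree exceeds $R/\lambda$. By the Chernoff bound, a given vertex is heavy with probability at most $e^{-R/(6\lambda)}$. For small $\lambda$, the expected number of heavy vertices in $S_u\cup V_u$ is thus at most $\lambda N/2$.

The events that two given vertices are heavy depend on only one common edge, so their covariance is $O(1/N)$. By Chebyshev's inequality, $S_u\cup V_u$ contains more than $\lambda N$ heavy vertices with probability $O_\lambda(1/N)$. With high probability this happens for no $u$. Also, the expected number of cycles of length less than $g$ is $O_{\lambda,g}(\nu)$.

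Obtain $G$ by deleting all heavy vertices and all vertices on these short cycles. With high probability, this changes $\log Z_0$ by at most $\lambda^2N\nu+o(N\nu)$. For small $\lambda_0$, (12) and (13) then give
$$\bigl|\log Z-N(C\nu-\kappa U^*)\bigr|\le2N\kappa\eta\nu.\tag{14}$$

*The least eigenvalue.* Let $\bar A$ be the expected adjacency matrix of $G_0$. Let $s_u$ and $T_u$ be the sums of a vector $x$ over $S_u$ and $V_u$. Then
$$x^T\bar Ax\ge\frac1N\sum_u\bigl(2Js_uT_u+J'T_u^2\bigr)+\frac\omega N\sum_{uv}(T_u+T_v)^2-O(1/N)\|x\|^2.$$
Now $2Js_uT_u+J'T_u^2\ge-(1+\varepsilon/2)s_u^2$, and $\sum_us_u^2\le(N/\lambda)\|x\|^2$. So the least eigenvalue of $\bar A$ is at least $-(1+\varepsilon/2)/\lambda-o(1)$.

Apply Theorem 6.1 to the graph on each $S_u\cup V_u$, and to the bipartite graph between $V_u$ and $V_v$ for each edge $uv$, removing the edges at heavy vertices. Each of these $O(\nu)$ pieces has $p=O(1/N)$ and at most $2\lambda N$ heavy vertices, so the theorem applies for small $\lambda$. With high probability its conclusion holds in every piece.

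Every vertex lies in at most four pieces. Hence the adjacency matrix of $G$ differs from the corresponding principal submatrix of $\bar A$ by $O(\lambda^{-1/2})$ in norm. For small $\lambda_0$, it follows that $\theta(G)\le(1+\varepsilon)/\lambda$.

Thus, with high probability, $G$ lies in the stated class and satisfies (14). Choose $c$ so that $cn\le N\kappa\eta\nu$. As in Theorem 5.1, an approximation to $Z$ within a factor $e^{cn}$ determines $U^*$ within $\gamma\nu$. By Theorem 1.1, such an algorithm would give NP $\subseteq$ BPP, and hence NP = RP. □

**Remark 6.1** Our results locate the threshold only to first order. Assuming NP $\ne$ RP, Corollary 5.1 places $\lambda^*(\theta)-1/\theta$ between $\theta^{-2}$ and $5\theta^{-4/3}$ for $\theta\ge1000$. We do not know its true order, nor the smallest $\theta$ at which the bound $2/(\theta-2)$ fails.

## References

[1] P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theoretical Computer Science, 237 (2000), pp. 123–134.

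[2] S. Asakura and F. Oosawa, *On interaction between two bodies immersed in a solution of macromolecules*, Journal of Chemical Physics, 22 (1954), pp. 1255–1256.

[3] P. Berman and M. Karpinski, *On some tighter inapproximability results*, in 26th International Colloquium on Automata, Languages and Programming, vol. 1644 of Lecture Notes in Computer Science, Springer, 1999, pp. 200–209.

[4] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang, *Rapid mixing on random regular graphs beyond uniqueness*, arXiv:2504.03406, (2025).

[5] M. Dyer, A. Frieze and M. Jerrum, *On counting independent sets in sparse graphs*, SIAM Journal on Computing, 31 (2002), pp. 1527–1541.

[6] M. Dyer and C. Greenhill, *On Markov chains for independent sets*, Journal of Algorithms, 35 (2000), pp. 17–49.

[7] R. Eldan, F. Koehler and O. Zeitouni, *A spectral condition for spectral gap: fast mixing in high-temperature Ising models*, Probability Theory and Related Fields, 182 (2022), pp. 1035–1051.

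[8] A. Galanis, A. Kalavasis and A. V. Kandiros, *On sampling from Ising models with spectral constraints*, in APPROX/RANDOM, 2024.

[9] A. Galanis, D. Štefankovič and E. Vigoda, *Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models*, Combinatorics, Probability and Computing, 25 (2016), pp. 500–559.

[10] A. J. Hoffman, *On graphs whose least eigenvalue exceeds $-1-\sqrt2$*, Linear Algebra and its Applications, 16 (1977), pp. 153–165.

[11] M. Jerrum and A. Sinclair, *Approximating the permanent*, SIAM Journal on Computing, 18 (1989), pp. 1149–1178.

[12] D. Kunisky, *Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation*, in ACM–SIAM Symposium on Discrete Algorithms, 2024.

[13] C. M. Le, E. Levina and R. Vershynin, *Concentration and regularization of random graphs*, Random Structures and Algorithms, 51 (2017), pp. 538–561.

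[14] M. Luby and E. Vigoda, *Fast convergence of the Glauber dynamics for sampling independent sets*, Random Structures and Algorithms, 15 (1999), pp. 229–241.

[15] A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families I: bipartite Ramanujan graphs of all degrees*, Annals of Mathematics, 182 (2015), pp. 307–325.

[16] I. Narang and W. Perkins, *The hard-core model on bipartite spectral expanders: counting and sampling at all fugacities*, arXiv:2608.03848, (2026).

[17] A. Sly, *Computational transition at the uniqueness threshold*, in 51st Annual Symposium on Foundations of Computer Science, IEEE, 2010, pp. 287–296.

[18] A. Sly and N. Sun, *Counting in two-spin models on $d$-regular graphs*, Annals of Probability, 42 (2014), pp. 2383–2416.

[19] D. Weitz, *Counting independent sets up to the tree threshold*, in 38th Annual Symposium on Theory of Computing, ACM, 2006, pp. 140–149.
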